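# The Cost of Memory and of Averaged Correction Pairs in a Stochastic Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic quasi-Newton (SQN) method of Byrd, Hansen, Nocedal and Singer has expected error $O(1/k)$ on strongly convex problems. We study the asymptotic constant in this rate when samples are independent and the sample Hessians have eigenvalues in $[1,\kappa]$. Let $M$ be the memory, $b_H$ the Hessian batch size and $L$ the update interval. With suitable steplengths, the constant is at most $\kappa^5(M+1)^4(1+C\kappa/b_H)^{2M}$ in every dimension. For $M\ge3$ and $\kappa\ge100b_H$, we construct a high-dimensional finite sum of quadratics on which it is at least $cL^{-2}\big(c\kappa/(\sqrt L\,b_H)\big)^{2M-2}$. This holds for all deterministic steplengths whose successive ratios tend to one.

We also show that it matters whether correction pairs are formed from averaged iterates. For fixed $L\ge2$ and large $\kappa/b_H$, the constant is exponential in $M$ for all such steplengths, even on an isotropic quadratic in two variables with Gaussian noise. On the same problem it is $O(M^2)$ if the averages are replaced by the endpoints of the latest block of iterations.

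## 1 Introduction

Stochastic quasi-Newton methods store curvature information in order to reduce the effect of ill conditioning. Their error bounds, however, get worse as more information is stored. This paper examines how much of that deterioration is real for the SQN method of Byrd, Hansen, Nocedal and Singer [2], and which features of the method cause it.

The problem is
$$\min_{w\in\mathbb R^n}F(w)=\mathbb E[f(w;\xi)],\qquad I\preceq\nabla^2f(w;\xi)\preceq\kappa I, \tag{1.1}$$
and the iteration is
$$w^{k+1}=w^k-\alpha_kH^kg^k. \tag{1.2}$$
Here $g^k$ is a mini-batch gradient and $H^k$ is an L-BFGS matrix with memory $M$. Once every $L$ iterations, the method forms a correction pair by applying a Hessian, sub-sampled from $b_H$ points, to a difference of averaged iterates.

Let $w^*$ be the minimizer and $\sigma^2$ the variance of the mini-batch gradient at $w^*$. We measure performance by
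$$Q=\limsup_{k\to\infty}\ \frac{k\,\mathbb E[F(w^k)-F(w^*)]}{\sigma^2}. \tag{1.3}$$
Stochastic gradient descent (SGD) with $\alpha_k=1/k$ has $Q\le\kappa/2$. For SQN, the argument of [2] and the eigenvalue bounds of Zhao, Haskell and Tan [14] give a bound of order $M^2\kappa^{2M+3}$.

Exhibiting an ill conditioned L-BFGS matrix would not show that such a bound is necessary. The method generates its own pairs, and BFGS updating tends to repair its own errors. Moreover, vanishing steplengths eventually remove any instability, and they can be rescaled to compensate for large matrices. Our lower bounds hold for all *regular* steplengths, by which we mean deterministic $\alpha_k>0$ with $\alpha_{k+1}/\alpha_k\to1$. These include $\beta/k^a$ for all $\beta>0$ and $a\ge0$.

We prove two results, both for independent sampling.

1. **The worst case.** Fix $L$, and let $M\ge3$ and $\kappa\ge100b_H$. With the best regular steplengths, the worst value of $Q$ over all problems and dimensions is $(\kappa/b_H)^{2M}$, up to a constant factor in the base and a fixed power of $\kappa$ (Corollary 4.3). Thus the exponent $2M$ is necessary, while the base improves from $\kappa$ to $\kappa/b_H$.

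2. **The effect of averaging.** In [2], the use of averaged iterates is described as optional. For $L\ge2$ and $\kappa/b_H$ large in terms of $L$, we give a planar problem with Gaussian noise on which $Q$ is exponential in $M$ with averaging. With endpoint differences instead, $Q=O(M^2)$ (Corollary 4.5). The quadratic bound holds on every problem whose noise satisfies a nondegeneracy condition, with a constant that depends on the dimension (Theorem 3.4).

Section 2 describes the method. The upper bounds are proved in section 3 and the lower bounds in section 4. Section 5 discusses earlier work, and section 6 states what remains open.

*Notation.* Vector norms $|\cdot|$ are Euclidean and matrix norms $\|\cdot\|$ are spectral. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Angles are taken between lines. The positive constants $c$ and $C$ may change from line to line.

## 2 The stochastic quasi-Newton method

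The following conditions are in force throughout.

**Assumptions 1**

*(1) Each $f(\cdot;\xi)$ is twice continuously differentiable and satisfies the bounds in (1.1), and $F$ is finite.*

*(2) Gradient batches have size $b$ and Hessian batches have size $b_H$. All samples are independent copies of $\xi$, and $w^1$ is deterministic.*

*(3) $0<\sigma^2<\infty$.*

Taking the strong convexity constant to be one is a normalization. We use the variance at $w^*$ because a global bound on the gradients is incompatible with strong convexity [10].

*Block* $t\ge0$ consists of iterations $tL+1,\dots,(t+1)L$, and $\bar w_t$ is the average of its iterates. Block $t$ uses the matrix $H^k=H_{t-1}$, with $H_{-1}=H_0=I$. At the end of block $t\ge1$, the method computes
$$s_t=\bar w_t-\bar w_{t-1},\qquad y_t=\widehat A_ts_t, \tag{2.1}$$
where $\widehat A_t$ is the average of $b_H$ sample Hessians at $\bar w_t$. If $s_t=0$, we replace it by the coordinate vector $e_1$. Define
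$$V_j=I-\frac{s_jy_j^T}{s_j^Ty_j},\qquad \mathcal B_j(H)=V_jHV_j^T+\frac{s_js_j^T}{s_j^Ty_j},\qquad \gamma_t=\frac{s_t^Ty_t}{|y_t|^2}.$$
The new matrix is
$$H_t=\mathcal B_t\circ\cdots\circ\mathcal B_{t-\tilde m+1}(\gamma_tI),\qquad \tilde m=\min\{t,M\}. \tag{2.2}$$
These formulas describe Algorithms 1 and 2 of [2].

Writing $d^k=w^{k+1}-w^k$, we have
$$s_t=\sum_{i=1}^L\frac iL\,d^{(t-1)L+i}+\sum_{i=1}^L\Big(1-\frac iL\Big)d^{tL+i}. \tag{2.3}$$
The first sum is generated by the older matrix $H_{t-2}$. Both of our examples exploit this delay. The *endpoint variant* has no delay: it uses
$$s_t=w^{(t+1)L+1}-w^{tL+1} \tag{2.4}$$
and is otherwise unchanged.

We need three elementary properties of (2.2).

- **(B1)** Given $\widehat A_j$, the map $\mathcal B_j$ depends only on the line spanned by $s_j$, and does so continuously. It preserves the semidefinite order. It satisfies $\mathcal B_j(H)y_j=s_j$, and $\mathcal B_j(aH)\preceq a\mathcal B_j(H)$ for $a\ge1$.
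- **(B2)** Call the index $j$ *neutral* if $\widehat A_j=I$. In that case $\gamma_j=1$ and $\mathcal B_j(I)=I$. Hence $H_t=I$ when all stored indices are neutral.
- **(B3)** If $u$ is orthogonal to all stored $s_j$ and $y_j$, then $H_tu=\gamma_tu$.

Since $|s_j|^2\le s_j^Ty_j\le|y_j|^2\le\kappa s_j^Ty_j$, we have $1/\kappa\le\gamma_t\le1$ and $\|V_j\|^2\le\kappa$. Expanding (2.2) gives
$$\|H_t\|\le(M+1)\max_{t-\tilde m\le j\le t}\|V_t\cdots V_{j+1}\|^2. \tag{2.5}$$
The direct form of the BFGS update gives
$$\mathcal B_j(H)^{-1}\preceq H^{-1}+\frac{y_jy_j^T}{s_j^Ty_j}\preceq H^{-1}+\kappa I. \tag{2.6}$$
Consequently, much as in [14], both variants satisfy
$$\mu_1I\preceq H_t\preceq\mu_2I,\qquad \mu_1=\frac1{(M+1)\kappa},\qquad \mu_2=(M+1)\kappa^M. \tag{2.7}$$

## 3 Convergence Analysis

We begin with the descent argument of [2], keeping a moment of $H^k$ in place of its maximum.

**Lemma 3.1.** *In (1.2), let $H^k$ be determined before $g^k$ is sampled. Suppose that $H^k\succeq\mu I$ with $\mu>0$, and that $\|H^k\|$ is bounded by a constant. If $\alpha_k=1/(\mu k)$, then $\|w^k-w^*\|_2\to0$ and*
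$$Q\le\frac{\kappa}{2\mu^2}\limsup_k\mathbb E\|H^k\|^2.$$

**Proof.** Let $\phi_k=\mathbb E[F(w^k)-F(w^*)]$. Smoothness and the inequality $|\nabla F|^2\ge2(F-F(w^*))$ give
$$\phi_{k+1}\le\Big(1-\frac2k\Big)\phi_k+\frac{\kappa}{2\mu^2k^2}\,\mathbb E\big[\|H^k\|^2(\sigma+\kappa|w^k-w^*|)^2\big].$$
The last term is $O((1+\phi_k)/k^2)$, so $\phi_k\to0$. The expectation in that term is therefore $\sigma^2\mathbb E\|H^k\|^2+o(1)$. Multiplying by $k(k-1)$ and summing gives the result. $\square$

The choice $H^k=I$ yields the bound for SGD quoted above.

### 3.1 The Hessian Batch Size

The next lemma measures a single update in a norm adapted to the batch size. It does not require the sampled Hessian to be spectrally close to its mean.

**Lemma 3.2.** *Let $A_1,\dots,A_{b_H}$ be independent, identically distributed symmetric matrices with mean $A$ and $I\preceq A_i\preceq\kappa I$. Set $\theta=\kappa/b_H$ and $G=A+\theta I$. For fixed $s\ne0$, let*
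$$y=\frac1{b_H}\sum_iA_is,\qquad N=\frac{(s^TGs)(y^TG^{-1}y)}{(s^Ty)^2}.$$
*Then $N\ge1$ and $\mathbb EN^2\le(1+C\theta)^2$, where $C$ is an absolute constant.*

**Proof.** Normalize so that $s^TGs=1$, and let $\Pi$ be the orthogonal projection onto $(G^{1/2}s)^\perp$. Put
$$X_i=\frac{s^TA_is}{b_H},\qquad Y_i=\frac{\Pi G^{-1/2}A_is}{b_H},\qquad S=\sum_iX_i,\qquad Y=\sum_iY_i.$$
Then $N=1+|Y|^2/S^2$, so it suffices to show that $\mathbb E[|Y|^4/S^4]\le C\theta^2$.

Let $x=|s|^2$ and $\nu=\theta/(1+\theta)$. Since $G\succeq(1+\theta)I$,
$$0<X_i\le\theta x\le\nu,\qquad |Y_i|^2\le\nu X_i,\qquad S\ge x,\qquad \mathbb ES=1-\theta x.$$
Define $\ell(z)=-\log\mathbb Ee^{-zS}$ for $z\ge0$. Clearly $\ell(z)\ge zx$. Bounding $e^{-zX_i}$ by its chord on $[0,\theta x]$ also gives
$$\ell(z)\ge\tfrac12(1-\theta x)\min\{z,1/(\theta x)\}.$$
If $\theta x\ge1/2$, the first bound gives $\ell\ge z/(2\theta)$. Otherwise either $\ell\ge z/4$, or the product of the two bounds gives $\ell^2\ge z/(4\theta)$. In every case $\ell(z)\ge\frac14\min\{u,\sqrt u\}$ with $u=z/(1+\theta)$. Hence
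$$\int_0^\infty z^{p-1}e^{-\ell(z)/2}\,dz\le C(1+\theta)^p,\qquad p=2,4. \tag{3.1}$$

Let $\mathbb E_z$ denote expectation under the density $e^{\ell(z)-zS}$. Under this law the $A_i$ remain independent and identically distributed, and $\mathbb E_zS=\ell'(z)$. Put $m(z)=\mathbb E_zY$. Symmetrization gives
$$\mathbb E_z|Y-m(z)|^4\le48\,\mathbb E_z\Big(\sum_i|Y_i|^2\Big)^2\le48\nu^2\,\mathbb E_zS^2.$$
Using $S^{-4}=\frac16\int_0^\infty z^3e^{-zS}dz$, we obtain
$$\mathbb E\frac{|Y|^4}{S^4}\le C\nu^2\,\mathbb ES^{-2}+C\mathcal I,\qquad \mathcal I=\int_0^\infty z^3e^{-\ell}|m|^4\,dz.$$
Since $\mathbb ES^{-2}=\int_0^\infty ze^{-\ell}dz$, the first term is at most $C\theta^2$ by (3.1). We bound $\mathcal I$ in two ways.

First, $m(0)=-\theta\Pi G^{-1/2}s$ has norm at most $\nu$. By the Cauchy–Schwarz inequality,
$$|m'|=b_H|\operatorname{Cov}_z(X_1,Y_1)|\le b_H\nu\,\mathbb E_zX_1=\nu\ell'.$$
Thus $|m|\le\nu(1+\ell)$, and (3.1) gives $\mathcal I\le C\theta^4$.

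Second, the density of a single sample under the new law is at most $e^{\ell/b_H}$, and $A_1\preceq b_HG$. Therefore
$$\mathbb E_zA_1\preceq\min\{e^{\ell/b_H},b_H\}\,G\preceq(3+\ell)G.$$
It follows that $|m|^2\le(3+\ell)\,s^T(\mathbb E_zA_1)s=(3+\ell)\ell'$. Concavity gives $z\ell'\le\ell$, so (3.1) yields $\mathcal I\le C(1+\theta)^2$.

The result follows because $\min\{\theta^4,(1+\theta)^2\}\le4\theta^2$. $\square$

**Theorem 3.3.** *Under Assumptions 1, the SQN method with $\alpha_k=(M+1)\kappa/k$ satisfies*
$$Q\le\kappa^5(M+1)^4\Big(1+\frac{C\kappa}{b_H}\Big)^{2M},$$
*where $C$ is an absolute constant. In particular, the bound is polynomial in $\kappa$ and $M$ when $b_H\ge M\kappa$.*

**Proof.** Let $G_j=\nabla^2F(\bar w_j)+\theta I$ and $G_*=\nabla^2F(w^*)+\theta I$. Let $N_j\in[1,\kappa^2]$ be the quantity in Lemma 3.2 for the $j$-th pair. The Hessian batch is drawn after $s_j$ and $\bar w_j$ are known, so successive conditioning gives
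$$\mathbb E\prod_{j=t-M+1}^tN_j^2\le(1+C\theta)^{2M}.$$
The inequality $\|I-pq^T/(q^Tp)\|\le|p||q|/|q^Tp|$ shows that $\|G_j^{1/2}V_jG_j^{-1/2}\|^2\le N_j$. Hence $\|G_*^{1/2}V_jG_*^{-1/2}\|^2\le\chi_jN_j$, where
$$\chi_j=\|G_*^{1/2}G_j^{-1/2}\|^2\,\|G_j^{1/2}G_*^{-1/2}\|^2\in[1,\kappa^2].$$
By Lemma 3.1 and the continuity of $\nabla^2F$, we have $\chi_j\to1$ in probability.

The condition number of $G_*$ is at most $\kappa$, so (2.5) gives $\|H_t\|\le(M+1)\kappa\prod_j\chi_jN_j$. Therefore
$$\limsup_t\mathbb E\|H_t\|^2\le(M+1)^2\kappa^2(1+C\theta)^{2M}.$$
Apply Lemma 3.1 with $\mu=\mu_1$. $\square$

### 3.2 Correction Pairs Without Averaging

With endpoint differences, noise steers $s_{t+1}$ toward the large eigenvectors of $H_t$, and the update then corrects the corresponding eigenvalues. This requires noise that does not concentrate near a hyperplane.

**Assumption 2.** *Let $v^*$ be the sum of $L$ independent mini-batch gradients at $w^*$. There is a constant $D\ge1$ such that $\mathbb P(|u^Tv^*|\le\epsilon|v^*|)\le D\epsilon$ for every unit vector $u$ and every $\epsilon>0$.*

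Isotropic Gaussian noise in the plane satisfies this condition with $D=1$.

**Theorem 3.4.** *Under Assumptions 1 and 2, the endpoint variant (2.4) with $\alpha_k=(M+1)\kappa/k$ satisfies $Q\le C(n,\kappa,D)(M+1)^2$.*

**Proof.** Let $t\ge M$. By (2.6), the first update in the construction of $H_t$ produces a matrix that is at least $I/(2\kappa)$, and hence at least $\gamma_{t+1}I/(2\kappa)$. Property (B1) then gives
$$H_{t+1}\preceq2\kappa\,\mathcal B_{t+1}(H_t).$$

Write $H=H_t$. Let $v$ be the sum of $\alpha_kg^k$ over block $t+1$, divided by the first steplength of that block. By Lemma 3.1, $v-v^*\to0$ in probability, where $v^*$ is formed at $w^*$ from the same samples. The vector $v^*$ is independent of $H$ and is almost surely nonzero.

If $v\ne0$, then $s_{t+1}$ is parallel to $Hv$, so $V_{t+1}Hv=0$. Thus
$$\mathcal B_{t+1}(H)\preceq V_{t+1}\check HV_{t+1}^T+I,\qquad \check H=H-\frac{Hvv^TH}{v^THv}\succeq0.$$
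Each ordered eigenvalue of $V_{t+1}\check HV_{t+1}^T$ is at most $\kappa$ times the corresponding eigenvalue of $\check H$. For $\Delta_t=\det(I+H_t)$, it follows that
$$\frac{\Delta_{t+1}}{(3\kappa^2)^n}\le\det(I+\check H)=\Delta_t\,\frac{v^TH(I+H)^{-1}v}{v^THv}\le\Delta_t\min\Big\{1,\frac{|v|^2}{v^THv}\Big\}.$$
The right side is bounded, and it is continuous for $v\ne0$ and $H$ in the compact set (2.7). Replacing $v$ by $v^*$ therefore changes its second moment by $o(1)$.

Let $h=\|H\|$, and apply Assumption 2 to a leading eigenvector of $H$. Given $H$, the squared minimum evaluated at $v^*$ has expectation at most
$$\min\Big\{1,\int_0^1Dh^{-1/2}x^{-1/4}dx\Big\}\le2D(1+h)^{-1/2}\le2D\Delta_t^{-1/(2n)}.$$
By Jensen's inequality, the finite number $Z=\limsup_t\mathbb E\Delta_t^2$ satisfies
$$Z\le2D(3\kappa^2)^{2n}Z^{1-1/(4n)}.$$
This bounds $Z$ independently of $M$. Since $\|H_t\|\le\Delta_t$, Lemma 3.1 completes the proof. $\square$

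## 4 Lower Bounds

Both examples have the form
$$f(w;\xi)=\tfrac12w^TA_\xi w+q_\xi^Tw. \tag{4.1}$$
Here $A_\xi$ and $q_\xi$ are independent, and $q_\xi$ has mean zero and finite moments of all orders. Thus $w^*=0$ and $F(w)=\frac12w^TAw$, with $A=\mathbb EA_\xi$. Let $q^k$ be the mean of $q_\xi$ over the $k$-th gradient batch, and let $\Sigma$ be its covariance, so that $\operatorname{Tr}\Sigma=\sigma^2$. We also set
$$K=1+(\kappa-1)/b_H\ \ge\ \kappa/b_H.$$

### 4.1 A Bound for All Regular Steplengths

Define
$$g_t^+=\sum_{i=1}^L\frac iL\,q^{tL+i},\qquad g_t^-=\sum_{i=1}^L\Big(1-\frac iL\Big)q^{tL+i}.$$
The *frozen process* $H_t^\circ$ starts from $H_{-1}^\circ=H_0^\circ=I$ and applies (2.2) to the pairs
$$s_t^\circ=H_{t-2}^\circ g_{t-1}^++H_{t-1}^\circ g_t^-,\qquad y_t^\circ=\widehat A_ts_t^\circ. \tag{4.2}$$
As before, a zero displacement is replaced by $e_1$. Up to scale, (4.2) is (2.3) with equal steplengths and with all gradients evaluated at $w^*$.

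Call the samples of blocks $0,\dots,T$ *good* if (4.2) never produces a zero displacement and $\{1,\dots,T\}$ contains $2M+1$ consecutive neutral indices. Let $\epsilon_T$ be the probability that they are not good.

**Lemma 4.1.** *Consider a problem of the form (4.1). For an orthogonal projection $P$ and an integer $T\ge1$, put*
$$a_T=\|P\,\mathbb E[H_T^\circ]A^{1/2}\|,\qquad \Gamma_T=\sigma^{-2}\,\mathbb E\operatorname{Tr}(PH_T^\circ\Sigma H_T^\circ P).$$
*If $\Gamma_T>2\mu_2^2\epsilon_T$, then for every starting point and all regular steplengths, SQN satisfies*
$$Q\ge\frac{\Gamma_T-2\mu_2^2\epsilon_T}{2(a_T+\sqrt\kappa\,\mu_2\epsilon_T)^2}.$$

**Proof.** We may assume that $Q<\infty$, so that $\phi_k=\mathbb EF(w^k)=O(1/k)$. Constants in this proof may depend on everything except $k$.

*Step 1: distant iterates are negligible.* The conditional covariance of $g^k$ is at least $\Sigma$. Together with (2.7), this gives
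$$\phi_{k+1}\ge c\alpha_k^2,\qquad \phi_{k+1}\ge(1-C\alpha_k)\phi_k+c\alpha_k^2.$$
The first inequality implies $\alpha_k=O(k^{-1/2})$. Minimizing the second over $\alpha_k$ gives $\phi_{k+1}\ge\phi_k-C\phi_k^2$, and hence $\phi_k\ge c/k$ for large $k$.

Let $j=\lceil\sqrt k\rceil$. For large $k$ we have $\phi_k\ge\phi_j\exp(-C\sum_{i=j}^{k-1}\alpha_i)$. Since $\phi_j/\phi_k\ge c\sqrt k$, it follows that
$$\sum_{i=j}^{k-1}\alpha_i\ge c_0\log k \tag{4.3}$$
for some $c_0>0$.

For an integer $p\ge2$, let $\psi_k=\mathbb EF(w^k)^p$. The Hessian of $F^p$ has norm $O(|w|^{2p-2})$. By Taylor's theorem, for large $k$ the conditional mean of $F(w^{k+1})^p$ is at most
$$(1-2p\mu_1\alpha_k)F^p+C_p\big(\alpha_k^2F^p+\alpha_k^2F^{p-1}+\alpha_k^{2p}\big),\qquad F=F(w^k).$$
Young's inequality then gives $\psi_{k+1}\le(1-p\mu_1\alpha_k)\psi_k+C_p\alpha_k^{p+1}$ for large $k$. In particular, $\psi_k$ is bounded. Iterating from $j$ to $k$ and using (4.3), we find $\psi_k=O(k^{-p\mu_1c_0}+k^{-p/4})$. Taking $p$ large yields
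$$\mathbb E\big[|w^k|^2\,\mathbf 1\{|w^k|>\delta\}\big]=o(1/k)\qquad\text{for every }\delta>0. \tag{4.4}$$

*Step 2: coupling.* Suppose that $H^k=H_t$. Let $k'$ be the first iteration of block $t-T$, let $w'=w^{k'}$, and let $\mathcal F'$ be the history before that iteration. Renumber blocks $t-T,\dots,t$ as $0,\dots,T$, and run the frozen process on their samples. This process is independent of $\mathcal F'$.

Fix good samples, with neutral indices $i+1,\dots,i+2M+1$, and let $k\to\infty$ and $w'\to0$. By (2.7), all iterates in these blocks tend to zero, uniformly over the earlier history. By (B2), both processes have $H_j=I$ for $i+M\le j\le i+2M+1$.

Equation (2.3) and regularity now give $-s_j/\alpha_k\to s_j^\circ$ for the $M$ indices $i+M+2,\dots,i+2M+1$. These pairs fill the memory. By (B1) and induction, the later pairs and matrices converge as well, so $H^k\to H_T^\circ$.

Fix $\epsilon>\epsilon_T$ with $\Gamma_T>2\mu_2^2\epsilon$. By bounded convergence, there is $\delta>0$ such that, for large $k$,
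$$\mathbb E\big[\|H^k-H_T^\circ\|\,\big|\,\mathcal F'\big]\le\mu_2\epsilon\qquad\text{on }\{|w'|\le\delta\}.$$
Put $a=a_T+\sqrt\kappa\mu_2\epsilon$ and $\Gamma=\Gamma_T-2\mu_2^2\epsilon$. On the same event,
$$\|P\,\mathbb E[H^k|\mathcal F']A^{1/2}\|\le a,\qquad \mathbb E[\operatorname{Tr}(PH^k\Sigma H^kP)\,|\,\mathcal F']\ge\sigma^2\Gamma. \tag{4.5}$$

*Step 3: eliminating the steplength.* Let $\pi_k=\mathbb E|Pw^k|^2$. Then
$$\pi_{k+1}\ge\pi_k-2\alpha_k\,\mathbb E[(Pw^k)^TH^kAw^k]+\alpha_k^2\,\mathbb E\operatorname{Tr}(PH^k\Sigma H^kP).$$
Since $\|w^k-w'\|_2=O(\alpha_k)$ and $\|w^k\|_2\to0$, replacing $w^k$ by $w'$ changes the middle expectation by $o(\alpha_k)$. We also have $\|Pw'\|_2\le\sqrt{\pi_k}+O(\alpha_k)$ and $\|A^{1/2}w'\|_2^2\le(2Q\sigma^2+o(1))/k$. Conditioning on $\mathcal F'$ and using (4.4) and (4.5), we obtain
$$\pi_{k+1}\ge\pi_k-2\alpha_k\sqrt{\pi_k/k}\,\big(a\sigma\sqrt{2Q}+o(1)\big)+\alpha_k^2\big(\sigma^2\Gamma-o(1)\big).$$
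Completing the square in $\alpha_k$ gives
$$\pi_{k+1}\ge\pi_k\Big(1-\frac{2a^2Q/\Gamma+o(1)}k\Big).$$
By (4.5), $Pw^k$ has positive variance for large $k$, so $\pi_k>0$. Hence $\pi_k\ge k^{-2a^2Q/\Gamma-o(1)}$. Since $\pi_k=O(1/k)$, we must have $2a^2Q\ge\Gamma$. Let $\epsilon$ decrease to $\epsilon_T$. $\square$

In the two proofs below, all matrices and pairs belong to the frozen process, and we omit the superscript $\circ$.

### 4.2 A Finite Sum with Exponent $2M-2$

Lemma 4.1 calls for matrices with a large second moment and a small mean. We first grow a large eigenvalue in a fixed plane. The last update then couples it to one of many additional coordinates. Each of these is selected too rarely for the mean to become large on them.

**Theorem 4.2.** *Let $M\ge3$, let $b,b_H,L\ge1$, and let $\kappa\ge100b_H$. There is a finite sum of quadratics satisfying Assumptions 1, in a dimension depending on these parameters, on which SQN has*
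$$Q\ge\frac{10^{-7}}{L^2}\Big(\frac{\kappa}{126\sqrt L\,b_H}\Big)^{2M-2}$$
*for every starting point and all regular steplengths.*

**Proof.** Put $r=\sqrt K\ge10$ and $m=M-1$.

*Step 1: a planar orbit.* Let $v_1=(1/r,1)$ and $v_2=(1,-1/r)$. For $t\ge3$, let $v_t=e_2$ if $t$ is odd and $v_t=e_1$ if $t$ is even. Let $D_t=\operatorname{diag}(K,1)$ for odd $t$ and $D_t=\operatorname{diag}(1,K)$ for even $t$. Starting from $R_{-1}=R_0=I$, define
$$s_t\parallel R_{t-2}v_t,\qquad y_t=D_ts_t,\qquad R_t=\mathcal B_t(R_{t-1}).$$
By *$t$-coordinates* we mean the usual coordinates for odd $t$, and the two coordinates interchanged for even $t$. We claim that, in $t$-coordinates, we may take
$$s_t=(\tau_t/r,1),\quad y_t=(\tau_tr,1),\quad z_t=(-1/r,\tau_t),\quad R_t=\frac{s_ts_t^T+\omega_tz_tz_t^T}{1+\tau_t^2}, \tag{4.6}$$
where
$$\tfrac45\le|\tau_t|\le\tfrac54,\qquad \omega_t\ge\tfrac K2\big(\tfrac K7\big)^{t-1}. \tag{4.7}$$

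If $s_t$ has the stated form, then $V_t=z_tp_t^T/(1+\tau_t^2)$ with $p_t=(-r,\tau_t)$. This gives (4.6) with $\omega_t=p_t^TR_{t-1}p_t/(1+\tau_t^2)$. Initially $\tau_1=1$, $\tau_2=-1$ and $\omega_1=(K+1)/2$.

In $t$-coordinates we have $z_{t-1}=(\tau_{t-1},-1/r)$. The bounds on $\tau_{t-1}$ and $\tau_t$ therefore imply
$$\frac{\omega_t}{\omega_{t-1}}\ge\frac{(r\tau_{t-1}+\tau_t/r)^2}{(1+\tau_t^2)(1+\tau_{t-1}^2)}\ge(0.98)^2\Big(\frac{16}{41}\Big)^2K\ge\frac K7.$$
Next, $R_tv_{t+2}$ is parallel to $s_t+\omega_t\tau_tz_t$. Hence
$$\tau_{t+2}=-\frac{\tau_t(\omega_t-1)}{1+\omega_t\tau_t^2},\qquad 1-\frac3{\omega_t}\le|\tau_t\tau_{t+2}|\le1.$$
Since $\sum_{j\le t}3/\omega_j<0.07$, we get $0.93\le|\tau_{t+2}|\le1/0.93$. This proves the claim by induction.

Define the scalar $\rho$ by $R_{m-2}v_m=\rho\gamma_{m-2}s_m$. Here $\gamma_{m-2}$ is the scaling factor of this orbit, with $\gamma_0=1$.

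*Step 2: the problem.* Write $\mathbb R^n=\mathbb R^2\oplus U$, where $U$ has orthonormal basis $u_1,\dots,u_d$. Let $P$ be the projection onto $U$. For each $i=1,2$, let $A_\xi=I+(\kappa-1)e_ie_i^T$ with probability $1/(4b_H)$. Otherwise let $A_\xi=I$. An index is then neutral with probability at least $1/2$, and $\widehat A_t=D_t\oplus I$ with probability at least $1/8$.

Each sample also carries an index $J$, uniform on $\{1,\dots,d\}$, and a vector $v$ chosen uniformly from the five *types*
$$v_1,\quad v_2,\quad e_1,\quad e_2,\quad v_m+\rho u_J.$$
Set
$$q_\xi=\pm\chi\,v/|v|+\eta\zeta e_1.$$
The sign is uniform, $\chi$ is Bernoulli with mean $1/(2bL)$, and $\zeta$ is uniform on $\{-N_0,\dots,N_0\}$. All choices are independent. There are finitely many outcomes, with rational probabilities, so $F$ is an equally weighted finite sum.

For small $\eta>0$, the single-sample variance is at most $1/(bL)$. Therefore
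$$\Sigma\succeq\frac{\sigma^2}{10}(e_1e_1^T+e_2e_2^T). \tag{4.8}$$

The term $\eta\zeta e_1$ makes zero displacements unlikely. Consider one sample from the first iteration of block $t$ if $L\ge2$, or from block $t-1$ if $L=1$. Given all other random choices, at most one value of its $\zeta$ makes the displacement in (4.2) vanish. Thus, for all $d$ and all $\eta>0$,
$$\epsilon_T\le(1-2^{-2M-1})^{\lfloor T/(2M+1)\rfloor}+\frac T{2N_0+1}. \tag{4.9}$$

*Step 3: following the orbit.* Let $T\ge2M+3$, and shift indices so that the last block is $m$. Say that a block has type $v$ if exactly one of its gradient samples has $\chi=1$, that sample belongs to the last iteration, and it has type $v$. Each block type has probability at least $1/(20L)$. When $\eta=0$, such a block has $g_t^-=0$ and $g_t^+\parallel v$.

Let $\mathcal E$ be the event that all of the following hold:

- The indices $-M-1,\dots,0$ are neutral, and $\widehat A_t=D_t\oplus I$ for $1\le t\le m$.
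- Block $-1$ has type $v_2$, block $t-1$ has type $v_t$ for $1\le t<m$, and block $m$ has type $e_1$.
- Block $m-1$ has the fifth type, $v_m+\rho u$ with $u=u_J$. No other gradient sample in the $T+1$ blocks carries this index $J$.

If $d\ge2(T+1)bL$, then
$$\mathbb P(\mathcal E)\ge\tfrac12\,2^{-M-2}\,8^{-M+1}(20L)^{-M-1}=16^{-M}(20L)^{-M-1}. \tag{4.10}$$

On $\mathcal E$ we have $H_{-2}=H_{-1}=H_0=I$. Moreover, $u$ is orthogonal to every pair before the $m$-th, by induction from (4.2) and (B3). We first compute pairs $0,\dots,m$ with $\eta=0$, allowing the earlier neutral pairs to have arbitrary directions orthogonal to $u$.

For $1\le t\le m$, the memory contains pair $0$, and $s_0=y_0\parallel v_2$. The intermediate matrix after this pair therefore fixes $v_2$. Since $v_2\perp v_1$, the matrix $V_1^T$ maps the plane onto the line spanned by $v_2$. It follows that the intermediate matrix after pair $1$ leaves the plane invariant and acts there as $R_1$. Later planar updates preserve this invariance.

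By induction, pairs $1,\dots,m-1$ are those of Step 1, and $H_t$ acts as $R_t$ on the plane for $0\le t<m$. By (B3), the last displacement is parallel to
$$H_{m-2}(v_m+\rho u)=\rho\gamma_{m-2}(s_m+u),$$
where $s_m$ and $y_m$ continue to denote the planar vectors in (4.6).

*Step 4: the last update.* The last pair is $(s_m+u,\,y_m+u)$, with inner product $\nu=2+\tau_m^2<4$. It is applied to a matrix that acts as $R=R_{m-1}$ on the plane and multiplies $u$ by a number $\gamma\in(0,1]$.

Let $e=(0,1)$ in $m$-coordinates, and let $Y=y_m^TRy_m$. The update formula gives
$$u^TH_me=\frac{Y+\gamma}{\nu^2}-\frac{y_m^TRe}\nu+\frac{1-\gamma}\nu\ \ge\ \frac Y{\nu^2}-\frac{\sqrt{Y\,e^TRe}}\nu.$$
By (4.6) and (4.7),
$$e^TRe\le\frac{\omega_{m-1}}K,\qquad Y\ge\omega_{m-1}\frac{(\tau_m\tau_{m-1}r-1/r)^2}{1+\tau_{m-1}^2}\ge\frac{K\omega_{m-1}}5.$$
Consequently $u^TH_me\ge Y/18\ge0.27\,(K/7)^m$.

The earlier directions range over a compact set, and $\mathcal E$ contains finitely many outcomes. By (B1), for all sufficiently small $\eta>0$ we still have $u^TH_me\ge\frac14(K/7)^m$ on $\mathcal E$. Together with (4.8) and (4.10), this gives
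$$\Gamma_T\ge\Gamma_*:=\tfrac1{160}(K/7)^{2M-2}\,16^{-M}(20L)^{-M-1}.$$

*Step 5: the mean.* Return to the original indices. Let $P'$ be the projection onto the vectors $u_J$ whose indices occur among the $(T+1)bL$ gradient samples. Every pair lies in the sum of the plane and the range of $P'$. For a unit vector $x\in U$, property (B3) gives
$$H_Tx=\gamma_Tx+(H_T-\gamma_TI)P'x.$$
Since $A=I$ on $U$ and $\mathbb E|P'x|^2\le(T+1)bL/d$, we conclude that
$$a_T\le1+\mu_2\sqrt{\kappa(T+1)bL/d}.$$

Neither $\mu_2$ nor $\Gamma_*$ depends on $T$, $N_0$, $d$ or $\eta$. Using (4.9), choose $T$ and then $N_0$ so that $2\mu_2^2\epsilon_T\le\Gamma_*/10$ and $\sqrt\kappa\mu_2\epsilon_T\le0.1$. Next choose $d\ge2(T+1)bL$ large enough that $a_T\le1.1$. Finally, choose $\eta$ small enough for Steps 2 and 4. Lemma 4.1 gives
$$Q\ge\frac{\Gamma_*}4=\frac1{4096000\,L^2}\Big(\frac{K^2}{15680\,L}\Big)^{M-1},$$
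which implies the stated bound. $\square$

Combining this with Theorem 3.3 gives the first result of the introduction.

**Corollary 4.3.** *Fix $b$ and $L$, and let $M\ge3$ and $\kappa\ge100b_H$. Let $Q^*$ be the supremum, over all dimensions and all problems satisfying Assumptions 1, of the infimum of $Q$ over regular steplengths for SQN. There are absolute constants $c$ and $C$ such that*
$$\frac c{L^2}\Big(\frac{c\,\kappa}{\sqrt L\,b_H}\Big)^{2M-2}\le Q^*\le\kappa^5\Big(\frac{C\kappa}{b_H}\Big)^{2M}.$$

### 4.3 An Isotropic Problem in Two Variables

The preceding example uses carefully chosen noise and a large dimension. Neither is needed for exponential growth. Consider (4.1) in $\mathbb R^2$ with
$$A_\xi=I+(\kappa-1)\chi\,xx^T,\qquad q_\xi\sim\mathcal N(0,I). \tag{4.11}$$
Here $x$ is uniform on the unit circle, $\chi$ is Bernoulli with mean $1/(2b_H)$, and $x,\chi,q_\xi$ are independent. This problem does not depend on $M$. Its Hessian $A$ is a multiple of the identity, with $A\preceq KI$.

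**Theorem 4.4.** *Let $L\ge2$, $M\ge3$ and $\kappa\ge1000b_H$. There is a constant $c_L>0$, depending only on $L$, such that SQN applied to (4.11) has*
$$Q\ge c_L^M\,K^{M/10-2}$$
*for every $b$, every starting point and all regular steplengths.*

**Proof.** In this proof, $c$ depends only on $L$. Let $h_t=\|H_t\|$, and let $u_t$ be a unit leading eigenvector of $H_t$. The other eigenvalue is at most one, because $y_t^TH_ty_t\le|y_t|^2$.

Scaling the noise does not change the frozen matrices, so in Steps 1–3 we take $q^k\sim\mathcal N(0,I)$. Since $L\ge2$, the vector $(g_t^+,g_t^-)$ is a nondegenerate Gaussian in $\mathbb R^4$. Its density is at least $c$ on the ball of radius two.

*Step 1: initialization.* Let $T\ge2M+3$, and shift indices so that the last block is $M-2$. Require the indices $-M-2,\dots,0$ to be neutral. Then $H_{-3}=\dots=H_0=I$, and we may choose $u_{-1}=e_1$ and $u_0=e_2$. Require also that the angle between $s_{-1}$ and $s_0$ be at least $45^\circ$, and that $|g_0^+-u_{-1}|\le0.1$. These events hold together with probability at least $c\,2^{-M}$.

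For $0\le t\le M-2$, the memory contains pairs $-1$ and $0$. The intermediate matrix after pair $0$ is at most $I$, by (B1) and (B2). It is also at least $I/2$. Indeed, the matrix after pair $-1$ dominates the projection onto $s_{-1}$. The next update preserves the quadratic form on $s_0^\perp$ and makes $s_0$ an eigenvector with eigenvalue one.

With $H_t^*=\mathcal B_t\circ\cdots\circ\mathcal B_1(I)$, we thus have $\frac12H_t^*\preceq H_t\preceq H_t^*$. By (B1),
$$\tfrac12\mathcal B_{t+1}(H_t)\preceq H_{t+1}\preceq2\mathcal B_{t+1}(H_t),\qquad 0\le t<M-2. \tag{4.12}$$

*Step 2: sustained growth.* Consider the conditions
$$\angle(u_{t-1},u_t)\ge45^\circ,\qquad 1\le h_{t-1}\le h_t\le4Kh_{t-1},\qquad |g_t^+-u_{t-1}|\le0.1. \tag{4.13}$$
They hold at $t=0$. Suppose that they hold at some $t<M-2$. We show that, with conditional probability at least $cK^{-3/2}$, they hold at $t+1$ and $h_{t+1}\ge Kh_t/20$.

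The delayed part of $s_{t+1}$ is $v=H_{t-1}g_t^+$. Its norm is at most $1.1h_{t-1}$, and its component orthogonal to $u_t$ has length at least $0.6h_{t-1}$. Require that
$$|u_t^Tv+h_tu_t^Tg_{t+1}^-|\le0.1h_{t-1},\qquad |(u_t^\perp)^Tg_{t+1}^-|\le0.1,\qquad |g_{t+1}^+-u_t|\le0.1.$$
These inequalities define a subset of the ball of radius two with volume at least $c\,h_{t-1}/h_t$. They therefore hold with probability at least $c/K$.

On this event, the component of $s_{t+1}=v+H_tg_{t+1}^-$ along $u_t$ has length at most $0.1h_{t-1}$. Its orthogonal component has length at least $0.5h_{t-1}$. Thus $\angle(s_{t+1},u_t)\ge78^\circ$.

Next, require that exactly one sample in the Hessian batch have $\chi=1$, and that its vector $x$ satisfy
$$\omega:=(K-1)\frac{(x^Ts_{t+1})^2}{|s_{t+1}|^2}\in[1,2].$$
This has probability at least $1/(16\sqrt K)$. The angle $\vartheta$ between $s_{t+1}$ and $y_{t+1}$ then satisfies
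$$\sec^2\vartheta=\frac{1+(K+1)\omega}{(1+\omega)^2}\in[K/5,\,K].$$
In the plane, $\|V_{t+1}\|=\sec\vartheta$ and $|V_{t+1}u_t|=\sec\vartheta\,\sin\angle(s_{t+1},u_t)$. Hence (4.12) gives
$$Kh_t/20\le h_{t+1}\le4Kh_t.$$

The secant equation implies $|u_{t+1}^Ty_{t+1}|\le|y_{t+1}|/h_{t+1}$. Since $h_{t+1}\ge50$ and $\cos^2\vartheta\le1/200$, both $u_{t+1}$ and $s_{t+1}$ lie within $5^\circ$ of $y_{t+1}^\perp$. Therefore $\angle(u_t,u_{t+1})\ge68^\circ$, and (4.13) holds at $t+1$.

Applying this argument $M-2$ times and returning to the original indices, we obtain
$$\mathbb Eh_T^2\ge c\,2^{-M}(cK^{-3/2})^{M-2}(K/20)^{2M-4}\ge c^MK^{(M-2)/2}. \tag{4.14}$$

*Step 3: a small moment.* Let $\varphi_j$ be the angle between $s_j$ and a leading eigenvector of $\widehat A_j$, chosen uniformly if $\widehat A_j$ is a multiple of $I$. By rotational invariance, $\varphi_j$ is uniform given $s_j$ and the past. Moreover,
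$$1\le\|V_j\|^2\le\frac{\|\widehat A_j\|\,|s_j|^2}{s_j^Ty_j}\le\sec^2\varphi_j,\qquad \mathbb E\sec^{2/3}\varphi_j\le\int_0^1z^{-2/3}dz=3.$$
By (2.5), $\mathbb Eh_T^{1/3}\le(M+1)^{1/3}3^M\le4^M$.

*Step 4: conclusion.* Take $P=I$. Then $a_T\le\sqrt K\,\mathbb Eh_T$ and $\Gamma_T\ge\frac12\mathbb Eh_T^2$. Hölder's inequality gives
$$\mathbb Eh_T\le(\mathbb Eh_T^{1/3})^{3/5}(\mathbb Eh_T^2)^{2/5}.$$
Combining this with (4.14) and Step 3, we get
$$\frac{\Gamma_T}{2a_T^2}\ge\frac{(\mathbb Eh_T^2)^{1/5}}{4K(\mathbb Eh_T^{1/3})^{6/5}}\ge c^MK^{M/10-2},$$
uniformly in $T\ge2M+3$.

The displacements are almost surely nonzero, and each index is neutral with probability at least $1/2$. Hence $\epsilon_T\to0$. Since $a_T\ge\mu_1$ and $\Gamma_T\ge\mu_1^2$, we may let $T\to\infty$ in Lemma 4.1. $\square$

Problem (4.11) satisfies Assumption 2 with $D=1$. Theorems 3.4 and 4.4 therefore separate the two ways of forming pairs.

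**Corollary 4.5.** *For each $L\ge2$ there is a number $K_L$ such that the following holds on problem (4.11) whenever $\kappa/b_H\ge K_L$ and $M\ge3$. With the averaged pairs (2.1), all regular steplengths give $Q\ge2^M/\kappa^2$. With the endpoint pairs (2.4) and $\alpha_k=(M+1)\kappa/k$, we have $Q\le C(\kappa)M^2$.*

## 5 Related Work

The analyses in [2], [8] and [9] control L-BFGS matrices through their traces and determinants, which gives constants that depend on the dimension. Moritz, Nishihara and Jordan [9] point out the poor scaling of these constants. Gower, Goldfarb and Richtárik [5] obtained a dimension-free spectral bound of order $(1+\sqrt\kappa)^{2M}$. Zhao, Haskell and Tan [14] obtained a condition number bound of about $(M+1)\kappa^{M+1}$.

The last two results are the closest predecessors of Theorem 3.3. They bound the matrices for every possible batch. The base $1+C\kappa/b_H$ comes from taking moments over the batch instead. Matrix concentration, as used for sub-sampled Newton methods [12], also relates accuracy to $\kappa/b_H$, but it introduces a logarithm of the dimension.

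Leluc and Portier [7] determine the limiting covariance of preconditioned SGD when the preconditioners converge. Vary, Farghly, Kuzborskij and Rebeschini [13] show that a badly chosen fixed preconditioner can increase the risk by a condition number factor. In our examples the method produces the preconditioners itself, and they continue to fluctuate. We know of no published lower bound showing that the constant in the $1/k$ rate of SQN must grow exponentially with its memory.

Several of our tools are classical. The determinant approach to self-correction goes back to Powell [11] and to Byrd and Nocedal [3], and Curtis [4] exploited self-correction in stochastic optimization. Theorem 3.4 builds on that idea. Freezing the iterate to study a faster auxiliary process is standard in stochastic approximation [1]. The dominance of moments by rare runs of expanding factors is familiar from Kesten's work on random recursions [6].

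## 6 Final Remarks

The convergence result of [2] can be improved by accounting for the Hessian batch size, and a batch of size $M\kappa$ removes the exponential dependence on memory. When $b_H$ is small compared with $\kappa/\sqrt L$, neither a sharper analysis nor a different regular steplength rule can remove it. Under nondegenerate noise in a fixed dimension, it can also be removed by using endpoint differences, at no additional cost per iteration.

These results concern the asymptotic constant. The lower bounds are driven by rare runs of updates, which may not appear in a short computation, and we have not optimized the numerical constants. They do not conflict with the favorable experiments in [2].

Some gaps remain. The two bounds in Corollary 4.3 differ by a fixed power of $\kappa$ and by a factor of order $\sqrt L$ in the base. We have not determined whether batches of order $\kappa$, rather than $M\kappa$, already give polynomial dependence on $M$. We also do not know whether the constant in Theorem 3.4 can be made polynomial in the dimension.
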